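# Feedback Optimization of Unstable Systems in Time-Varying Environments: A Tradeoff Between Queries and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchin and Van Scoy showed that one controller can both stabilize a plant and exactly track the time-varying solution of a steady-state optimization problem. Their controller stores the solution of a partial differential equation that depends on the cost. A conventional feedback optimization algorithm, by contrast, only queries derivatives of the cost as it runs. We determine how much of their result survives with query access alone. We consider smooth, stabilizable and detectable plants without imaginary poles, driven by small disturbances with $r$ rationally independent frequencies. The algorithms are smooth and time-invariant, have $n_c$ states, and query derivatives up to a fixed order at $N$ points at each instant. One such algorithm can track exactly for all smooth, nondegenerate convex costs if and only if the plant is open-loop stable. On an unstable plant, the gradient error for a generic cost vanishes to order at most $O((Nn_c)^{1/r})$ in the disturbance amplitude. Once $n_c$ exceeds a fixed threshold, this bound is sharp up to a constant factor for linear plants, and for nonlinear plants when $N$ or $n_c$ is bounded. For unstable linear plants we also treat time-varying algorithms and a known disturbance of any size. Exact tracking is then possible for a single frequency. It remains impossible, for uniformly $C^1$ and exponentially stabilizing algorithms, near any positive definite quadratic cost whose optimizer does not retrace its path.

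## I. Introduction

Feedback optimization [2], [3] steers a plant to the solution of an optimization problem by closing the loop around an optimization algorithm. Part of its appeal is that the problem is never solved in advance. The controller evaluates gradients as it runs, so the same controller serves a whole class of costs. Most schemes of this kind require a stable plant, and they track only approximately when the disturbance varies.

Bianchin and Van Scoy [1] removed both restrictions by treating the gradient as the error signal of an output regulation problem. Their control law is
$$u=\gamma(w)+K(x-\pi(w)), \tag{1}$$
evaluated on estimates of the state $x$ and the disturbance $w$. Here $\gamma(w)$ is the optimal input. The map $\pi$ solves the regulator equation and describes the motion of the plant under that input.

The two maps are of different kinds. The value $\gamma(w)$ is determined by an optimality condition at a single point, and can be computed online. For an unstable plant, $\pi(w)$ depends on the cost along the entire future path of the optimizer. In the experiments of [1] it is fitted offline, and the fit is repeated when the cost changes.

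In this work, we ask whether this offline step can be eliminated. The algorithm may use exact models of the plant and the disturbance, full knowledge of a nominal cost, and an instantaneous solver for finite systems of equations. At each instant, however, it sees the actual cost at only finitely many points.

**Related work.** For constant disturbances, gradient evaluations can suffice even on unstable linear plants [4]. For time-varying disturbances, He et al. [5] obtain exact tracking from gradient measurements under minimum-phase and immersion assumptions. In output regulation [6], predictive control avoids the regulator equations for minimum-phase plants [7], [8], and for non-minimum-phase plants with periodic disturbances [8]. In our problem a zero gradient fixes the input, so minimum phase corresponds to open-loop stability. Our negative results are converses, in continuous-time feedback optimization, to the two sufficient conditions of Köhler, Müller and Allgöwer [8]. The dependence of bounded tracking motions on the future is classical [9].

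The closest impossibility result is due to Bin, Astolfi and Marconi [10]. They exhibit problems for which no smooth finite-dimensional regulator stays exact under unstructured perturbations. Their regulator cannot evaluate the perturbed function, and their obstruction already occurs in minimum phase. Our algorithms can evaluate the perturbed function wherever they choose, and our obstruction disappears for stable plants. Minimal regulator orders are studied in [11], and memory–query tradeoffs for static optimization in [12]. We measure accuracy by the order of the error in the disturbance amplitude, following Huang and Rugh [13], [14].

**Contributions.** This paper makes three contributions. The first two are local, concern smooth time-invariant algorithms, and hold under Assumptions 1–2 below.

First, we prove a lower bound for every unstable plant (Theorem 3). An error of size $O(\|w\|^{D+1})$ for all costs near a given one requires $(N+1)(n+n_c)=\Omega(D^r)$, where $n$ is the plant order. In particular, the offline step of [1] cannot be removed.

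Second, we give matching designs (Theorem 5). For linear plants, queries and states can be exchanged at a constant product. For nonlinear plants we match the bound at both ends of this curve.

Third, for unstable linear plants and a known disturbance, we allow time-varying algorithms. Two queries then suffice for a single frequency (Theorem 6). Under a regularity condition, no finite number suffices near a positive definite quadratic cost whose optimizer does not retrace its path (Theorem 7).

**Organization.** Section II formulates the problem and states the main result. Section III proves the lower bound, and Section IV presents the designs. Section V treats time-varying algorithms, and Section VI concludes. Three proofs are deferred to the Appendix.

**Notation.** Smooth means $C^\infty$. We write $j^k\phi(q)$ for the list of derivatives of $\phi$ at $q$ of orders $0,\dots,k$. For a formal power series $F$, $[F]_d$ is its homogeneous part of degree $d$, which is zero for $d<0$. We use multi-index notation, and $\mathrm i=\sqrt{-1}$.

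## II. Problem formulation

In this section, we recall the setting of [1] and define algorithms with query access to the cost.

### A. Standing assumptions

The plant is
$$\dot x=f(x,u,w),\qquad y=c(x,w), \tag{2}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathbb R^p$. The maps $f$ and $c$ are smooth and vanish at the origin. Their linear parts are $Ax+Bu+Pw$ and $Cx+Qw$.

**Assumption 1 (*Class of disturbances*).** We have $p=2r$ and identify $\mathbb R^p$ with $\mathbb C^r$. The exosystem $\dot w=Sw$ is $\dot w_l=\mathrm i\omega_lw_l$ for $l=1,\dots,r$, and $\mu\cdot\omega\ne0$ for all nonzero $\mu\in\mathbb Z^r$. □

**Assumption 2 (*Properties of the plant*).**

1. The pair $(A,B)$ is stabilizable and $(C_L,A_L)$ is detectable, where $C_L=[C\ \ Q]$ and $A_L=\begin{bmatrix}A&P\\0&S\end{bmatrix}$.
2. The matrix $A$ has no eigenvalue on the imaginary axis.
3. The map $P$ does not vanish identically on any of the $r$ coordinate planes of $\mathbb C^r$. □

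Item 1 is [1, Assumption 5]. Item 3 says that each frequency acts on the plant. By item 2, the equation $f(x,u,w)=0$ has a smooth local solution $x=h(u,w)$. Given a cost $\phi_0(u,x)$, the optimization problem and its gradient error are
$$\min_u\ \phi(u,w):=\phi_0(u,h(u,w)),\qquad g(t)=\nabla_u\phi(u(t),w(t)).$$

**Definition 1 (*Admissible cost*).** A cost $\phi_0$ is admissible if it is smooth and convex with Lipschitz gradient, $\nabla^2\phi_0(0)\succ0$, $\nabla_u\phi(0,0)=0$, and $R:=\nabla^2_{uu}\phi(0,0)\succ0$. □

An admissible cost has a smooth local minimizer $u=\gamma(w)$ with $\gamma(0)=0$. Let $Vw$ be the linear part of the optimizer $(\gamma(w),h(\gamma(w),w))$. Then
$$[B\ \ A]\,V=-P. \tag{3}$$
By item 2 and the center manifold theorem, the regulator equation
$$\frac{\partial\pi}{\partial w}Sw=f(\pi(w),\gamma(w),w) \tag{4}$$
is locally solvable. Hence every admissible cost has an exactly tracking controller of its own [1, Theorem 6].

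### B. Controller structure

**Definition 2 (*Oracle algorithm*).** Fix $k\ge1$. An oracle algorithm with $N$ queries and $n_c$ states is a system
$$\begin{aligned}\dot z&=F_c(z,\xi,y,o),\qquad 0=E_c(z,\xi,y,o),\\ o&=\big(j^k\phi_0(q_1),\dots,j^k\phi_0(q_N)\big).\end{aligned} \tag{5}$$
The state is $z\in\mathbb R^{n_c}$. The algebraic variable $\xi$ has any finite dimension, and it contains the input $u$ and the query points $q_j\in\mathbb R^{m+n}$ among its components. The maps $F_c,E_c$ are smooth, and $E_c$ has as many components as $\xi$. Both maps stay fixed when the cost changes. □

**Remark 1 (*Generality of the class*).** The gradient controller [1, Eq. (10)] has $N=k=1$. Newton and prediction–correction flows have $k=2$. The algebraic equation also allows exact minimization. For any $w'$, the value $u'=\gamma(w')$ is obtained from one first-order query by solving
$$q=(u',h(u',w')),\qquad \begin{bmatrix}I&\partial_uh(u',w')^{\mathsf T}\end{bmatrix}\nabla\phi_0(q)=0. \tag{6}$$
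In the same way, (5) includes unconstrained predictive controllers with finitely many nodes and nondegenerate optimality conditions. □

### C. Technical problem statement

**Definition 3 (*Order of accuracy*).** Consider an equilibrium of (2), (5) with $x=0$, $u=0$ and $w=0$. The algorithm is *stabilizing* there if:

- the Jacobian of $E_c$ with respect to $\xi$, including its dependence through $o$, is invertible;
- after $\xi$ is eliminated, the equilibrium is locally exponentially stable for $w\equiv0$.

It has *order* $D\in\{0,1,\dots\}$ there if, in addition, some constant $M_0$ satisfies
$$\limsup_{t\to\infty}\|g(t)\|\le M_0\|w(0)\|^{D+1}$$
for all nearby initial conditions. It *tracks exactly* if $M_0=0$ is allowed. □

Exact tracking is the requirement of [1, Definition 2].

**Problem 1 (*Accuracy with limited queries and memory*).** Determine $D^\star(N,n_c)$, the supremum of the orders that a single oracle algorithm with at most $N$ queries and $n_c$ states achieves for every admissible cost. □

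**Theorem 1 (*The query–memory tradeoff*).** Let Assumptions 1–2 hold.

1. If $A$ is Hurwitz, one oracle algorithm with $N=1$ and $n_c=n+p$ tracks exactly for every admissible cost.
2. If $A$ is not Hurwitz, no oracle algorithm does so. There are constants $c_1,c_2>0$, depending only on $n,m,r,k$, such that for all $N\ge1$ and $n_c\ge n+p+m$,
$$c_1\max\{N,n_c\}^{1/r}\le D^\star(N,n_c)+1\le c_2(Nn_c)^{1/r}.$$
3. If $A$ is not Hurwitz and $f$ is linear, then in the same range
$$c_1(Nn_c)^{1/r}\le D^\star(N,n_c)+1\le c_2(Nn_c)^{1/r}.\qquad\square$$

The proof combines the next two sections and is given in the Appendix.

**Remark 2 (*Pre-stabilization does not avoid the bound*).** One can set $u=Kx+u'$ and apply item 1 to the new input $u'$. This solves a different problem, because the physical input then approaches $\gamma(w)+K(x-h(\gamma(w),w))$. The second term generally persists when $w$ varies. The combined controller is an oracle algorithm for the original plant, so item 2 applies to it. □

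## III. Necessary conditions for accurate tracking

In this section, we express accuracy in terms of power series and bound it by a rank argument.

Let $\mathcal LF=\frac{\partial F}{\partial w}Sw$. This operator is diagonal on monomials:
$$\mathcal L\,w^\alpha\bar w^{\alpha'}=\mathrm i\big((\alpha-\alpha')\cdot\omega\big)\,w^\alpha\bar w^{\alpha'}. \tag{7}$$
Any rational function of $\mathcal L$ without imaginary poles therefore acts on formal series, and preserves degrees.

Near a stabilizing equilibrium, write the closed loop as $\dot\zeta=\Phi(\zeta,w)$, $u=U(\zeta,w)$, where $\zeta$ is the deviation of $(x,z)$ from the equilibrium. The matrix $\mathcal A_0=\partial_\zeta\Phi(0,0)$ is Hurwitz.

**Proposition 2 (*Characterization of the order*).** There is a unique formal series $\hat\zeta(w)$ without constant term such that $\mathcal L\hat\zeta=\Phi(\hat\zeta,w)$. The algorithm has order $D$ if and only if $\hat u:=U(\hat\zeta,w)$ agrees with the Taylor series of $\gamma$ through degree $D$. □

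This fact is standard [13], [14], and we recall its proof in the Appendix. We call $\hat\zeta$ the *formal steady state*. The corresponding series of other signals also carry hats.

Suppose now that $A$ has an eigenvalue $a$ with $\operatorname{Re}a>0$. Fix $\eta\ne0$ with $\eta^{\mathsf T}A=a\eta^{\mathsf T}$, and set
$$J=\begin{bmatrix}I\\-A^{-1}B\end{bmatrix},\qquad \beta=JR^{-1}B^{\mathsf T}\eta. \tag{8}$$
Stabilizability gives $B^{\mathsf T}\eta\neq0$, and hence $\beta\ne0$.

**Theorem 3 (*Lower bound on queries and states*).** Let Assumptions 1–2 hold, with $A$ not Hurwitz. Let an oracle algorithm be stabilizing at an equilibrium for an admissible cost $\phi_0$. Suppose that
$$\binom{\lfloor D/2\rfloor+r}{r}-\binom{\lfloor k/2\rfloor+r}{r}>\nu\left[\binom{2k-2+r}{r}N+1\right], \tag{9}$$
where $\nu=k(2k-1)^r(n+n_c)$. Then there are smooth functions $\psi_{k+1},\dots,\psi_D$, supported in any prescribed ball about the origin and with $j^2\psi_d(0)=0$, such that:

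1. For all small $\theta$, the cost $\phi_0+\sum_d\theta_d\psi_d$ is admissible, and the algorithm is stabilizing at the same equilibrium.
2. The values of $\theta$ for which it has order $D$ there lie in the zero set of a nonzero polynomial. □

*Proof.* **Step 1: the perturbations.** By (3) and Assumption 2, $V$ does not vanish on any coordinate plane. We can thus choose $b\in\mathbb R^{m+n}$, outside finitely many proper subspaces, so that $\beta^{\mathsf T}b\ne0$ and
$$\lambda_0(w):=b^{\mathsf T}Vw=\ell_0\cdot w+\bar\ell_0\cdot\bar w,$$
where $\ell_0\in\mathbb C^r$ has no zero component.

Let $\mathcal J$ index the queries that equal $0$ at the equilibrium. Take a smooth cutoff $\varrho$ equal to $1$ near the origin. Choose its support small enough to exclude the other equilibrium query points and to keep $\nabla^2\phi_0\succ0$ on it. Set
$$\psi_d(q)=\varrho(q)\frac{(b^{\mathsf T}q)^{d+1}}{(d+1)!},\qquad k+1\le d\le D.$$
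Since $j^{k+1}\psi_d$ vanishes at the origin and at every equilibrium query point, the equilibrium, its linearization and $R$ do not depend on $\theta$. Convexity is preserved for small $\theta$. This proves item 1.

The coefficients of $\hat\zeta$, $\hat u$ and $\gamma$ are computed recursively by inverting linear maps that do not depend on $\theta$. They are therefore polynomials in $\theta$. By Proposition 2, it suffices to derive a contradiction from the assumption
$$\hat u=\gamma\quad\text{through degree }D,\text{ identically in }\theta. \tag{10}$$
Write $\delta_d$ for the derivative with respect to $\theta_d$ at $\theta=0$.

**Step 2: the response that tracking requires.** Differentiating the optimality condition gives
$$\delta_d\gamma=-R^{-1}J^{\mathsf T}b\,\frac{\lambda_0^d}{d!}+\text{terms of higher degree}.$$
By (10), the same expansion holds for $\delta_d\hat u$. The plant equation gives
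$$\mathcal L\delta_d\hat x=(\partial_xf)\,\delta_d\hat x+(\partial_uf)\,\delta_d\hat u.$$
The operator $\mathcal L-A$ is invertible in each degree. By induction, $\delta_d\hat x$ has no terms of degree below $d$, and $(\mathcal L-A)[\delta_d\hat x]_d=B[\delta_d\hat u]_d$. With $c_0=-\beta^{\mathsf T}b\ne0$, we obtain
$$\eta^{\mathsf T}[\delta_d\hat x]_d=c_0\big[(\mathcal L-a)^{-1}e^{\lambda_0}\big]_d. \tag{11}$$

**Step 3: the response that the algorithm produces.** For $j\in\mathcal J$, write $b^{\mathsf T}\hat q_j=\lambda_j+\tilde\lambda_j$ at $\theta=0$. Here $\lambda_j=\ell_j\cdot w+\bar\ell_j\cdot\bar w$ is linear, and $\tilde\lambda_j$ has no terms of degree below two.

The perturbation adds $\sum_d\theta_dj^k\psi_d(q_j)$ to the $j$th oracle answer. Differentiating the formal steady-state equations and eliminating $\xi$ gives
$$\mathcal L\delta_d\hat\zeta=\mathcal A\,\delta_d\hat\zeta+\sum_{j\in\mathcal J}\sum_{\kappa=0}^k\mathcal B_{j\kappa}\frac{(\lambda_j+\tilde\lambda_j)^{d+1-\kappa}}{(d+1-\kappa)!}. \tag{12}$$
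The matrix $\mathcal A$ and the vectors $\mathcal B_{j\kappa}$ are formal series that do not depend on $d$. Put $\mathcal A_l=[\mathcal A]_l$, which agrees with our earlier definition when $l=0$.

For $0\le i\le k-1$, define
$$\mathsf f_{ji}=\sum_{\kappa=0}^k\sum_{t\ge0}\Big[\mathcal B_{j\kappa}\frac{\tilde\lambda_j^{\,t}}{t!}\Big]_{i+t+\kappa-k}.$$
Since $\tilde\lambda_j^{\,t}$ has no terms of degree below $2t$, only $t\le i$ contributes. Thus $\mathsf f_{ji}$ is a polynomial of degree at most $2i$.

The forcing term in (12) has no terms of degree below $d+1-k$. By the binomial formula, its part of degree $d+1-k+i$ equals that of $\sum_j\mathsf f_{ji}e^{\lambda_j}$. Define series $Z_0,\dots,Z_{k-1}$, independent of $d$, by
$$Z_i=(\mathcal L-\mathcal A_0)^{-1}\Big(\sum_{j\in\mathcal J}\mathsf f_{ji}e^{\lambda_j}+\sum_{l=1}^i\mathcal A_lZ_{i-l}\Big). \tag{13}$$
Solving (12) degree by degree shows that $\delta_d\hat\zeta$ and $Z_i$ have the same part of degree $d+1-k+i$. In particular,
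$$[\delta_d\hat\zeta]_d=[Z_{k-1}]_d,\qquad k+1\le d\le D. \tag{14}$$

Now expand the recursion (13). A monomial $\mathfrak m$ with eigenvalue $\mathrm i\mu\cdot\omega$ in (7) satisfies
$$\mathfrak m\,(\mathcal L-\mathcal A_0)^{-1}=(\mathcal L-\mathrm i\mu\cdot\omega-\mathcal A_0)^{-1}\,\mathfrak m.$$
Use this identity to move all monomials to the right. Each term of $Z_{k-1}$ then consists of between one and $k$ shifted resolvents, interleaved with constant matrices, applied to some $\mathfrak me^{\lambda_j}$. The shifts come from the factors $\mathcal A_l$, so they satisfy $\|\mu\|_\infty\le k-1$. A term that contains $\mathsf f_{ji}$ has $\deg\mathfrak m\le(k-1-i)+2i\le2k-2$.

A common denominator for all terms is therefore
$$\Delta(s)=\prod_{\|\mu\|_\infty\le k-1}\det\big((s-\mathrm i\mu\cdot\omega)I-\mathcal A_0\big)^k.$$
It has degree $\nu$, and all numerators have degree below $\nu$. Since $\mathcal A_0$ is Hurwitz and $\operatorname{Re}a>0$, we have $\Delta(a)\ne0$.

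**Step 4: comparison of ranks.** Write $\Delta(s)=\Delta(a)+(s-a)\mathsf p_0(s)$. Combine (11) with (14) and apply $\Delta(\mathcal L)$. In degrees $k+1,\dots,D$, this gives
$$c_0\Delta(a)(\mathcal L-a)^{-1}e^{\lambda_0}=\sum_{j\in\mathcal J}\ \sum_{\deg\mathfrak m\le2k-2}\mathsf p_{j\mathfrak m}(\mathcal L)\big(\mathfrak me^{\lambda_j}\big)-c_0\mathsf p_0(\mathcal L)e^{\lambda_0}, \tag{15}$$
where all the polynomials $\mathsf p$ have degree below $\nu$.

Let $\mathcal I=\{\alpha\in\mathbb Z_{\ge0}^r:k/2<|\alpha|\le D/2\}$. Its cardinality is the left side of (9). For each side of (15), form the matrix of coefficients of $w^\alpha\bar w^{\alpha'}$ with $\alpha,\alpha'\in\mathcal I$. These monomials have degrees between $k+1$ and $D$, so the two matrices coincide.

The matrix of the left side has entries
$$c_0\Delta(a)\,\frac{\ell_0^\alpha}{\alpha!}\cdot\frac1{\mathrm i\alpha\cdot\omega-(a+\mathrm i\alpha'\cdot\omega)}\cdot\frac{\bar\ell_0^{\,\alpha'}}{\alpha'!}.$$
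Up to invertible diagonal factors, it is a Cauchy matrix. Its nodes are distinct by Assumption 1, so its rank is $|\mathcal I|$.

On the right side, each $\mathfrak me^{\lambda_j}$ is the product of some $w^\sigma e^{\ell_j\cdot w}$ and a series in $\bar w$. By (7), every column of the matrix lies in the span of the functions
$$\alpha\mapsto(\alpha\cdot\omega)^t\times\big(\text{coefficient of }w^\alpha\text{ in }w^\sigma e^{\ell_j\cdot w}\big),\qquad 0\le t<\nu.$$
Here either $j\in\mathcal J$ and $|\sigma|\le2k-2$, or $j=0$ and $\sigma=0$. The number of these functions is at most the right side of (9), which is less than $|\mathcal I|$. This is a contradiction. ∎

Step 4 adapts the classical method of bounding the length of a sum of powers by the rank of a catalecticant matrix [15]. For gradient queries ($k=1$), the theorem says that order $D$ for all nearby costs requires
$$(N+1)(n+n_c)\ \ge\ \binom{\lfloor D/2\rfloor+r}{r}-1. \tag{16}$$
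This holds even if $y=(x,w)$ and the algorithm was designed with full knowledge of $\phi_0$. The next result shows that switching to another equilibrium does not help.

**Corollary 4 (*Generic costs*).** Let Assumptions 1–2 hold, with $A$ not Hurwitz. Fix an oracle algorithm, an integer $D$ satisfying (9), an admissible $\phi_0$, and a closed ball $\mathbb B$ about the origin on which $\nabla^2\phi_0\succ0$. Let $\mathcal U$ be the set of smooth $\psi$ supported in $\mathbb B$ with $j^2\psi(0)=0$ and $\nabla^2(\phi_0+\psi)\succ0$ on $\mathbb B$, in the $C^\infty$ topology. For all $\psi$ in a dense $G_\delta$ subset of $\mathcal U$, the algorithm fails to have order $D$ for $\phi_0+\psi$ at any equilibrium. □

The proof is in the Appendix.

**Example 1 (*The balancing robot*).** The robot of [1, Section IX] has $n=2$, one positive eigenvalue and one negative eigenvalue. Its logistic cost is admissible. Setting the sensor noise to zero leaves the sinusoidal torque, so $r=1$. By (16) and Corollary 4, an oracle algorithm with $N$ gradient queries has order at most $2(N+1)(n_c+2)+1$ for generic costs near the logistic one. □

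## IV. Feedback optimization algorithm design

In this section, we construct algorithms that match the lower bound. The first is the controller of [1] with $K=0$. The second replaces $\pi$ in (1) by harmonic balance [16], and the third uses Huang's internal model of the harmonics [14]. The fourth moves between these extremes by a polyphase decomposition, a tool from the theory of filter banks [17].

**Theorem 5 (*Achievable accuracy*).** Let Assumptions 1–2 hold, and let $D\ge0$ and $M\ge1$ be integers. For each row below, one oracle algorithm with $k=1$ has the stated accuracy for every admissible cost. □

| Design | Plant | Queries $N$ | States $n_c-n-p$ | Accuracy |
|---|---|---|---|---|
| (a) | $A$ Hurwitz | $1$ | $0$ | exact |
| (b) | any | $(2D+1)^r$ | $0$ | order $D$ |
| (c) | any | $1$ | $m(2D+1)^r$ | order $D$ |
| (d) | $f$ linear | $M^r$ | $m\lceil(2D+1)/M\rceil^r$ | order $D$ |

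*Proof.* We describe each design in terms of $x$ and $w$, and run it on the estimates of the observer in [1]:
$$\dot z_1=f(z_1,u,z_2)-L_1\big(c(z_1,z_2)-y\big),\qquad \dot z_2=Sz_2-L_2\big(c(z_1,z_2)-y\big).$$
The gain $L=[L_1^{\mathsf T}\ L_2^{\mathsf T}]^{\mathsf T}$ makes $A_L-LC_L$ Hurwitz. This matrix governs the linearized estimation error, independently of the other states, so the observer preserves stability. Zero estimation error is invariant, so the observer also preserves the formal steady state. It uses $n+p$ states.

Each value of $\gamma$ takes one query, by (6). Fix $K$ with $A+BK$ Hurwitz. For $\vartheta$ in the grid $\Theta_M=\frac{2\pi}M\{0,\dots,M-1\}^r$, let $w^\vartheta=(e^{\mathrm i\vartheta_l}w_l)_l$.

**(a)** Set $u=\gamma(w)$. The loop is stable, and near the equilibrium the estimation error tends to zero. Hence $g(t)\to0$.

**(b)** Use the grid $\Theta_{2D+1}$. Let $\Xi$ be the real skew-symmetric matrix with eigenvectors $(e^{\mathrm i\mu\cdot\vartheta})_\vartheta$ and eigenvalues $\mathrm i\mu\cdot\omega$, for $\|\mu\|_\infty\le D$. By (7), it maps the grid values $F(w^\vartheta)$ of any polynomial of degree at most $D$ to those of $\mathcal LF$. Introduce algebraic variables $X_\vartheta\in\mathbb R^n$ and impose
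$$\sum_{\vartheta'}\Xi_{\vartheta\vartheta'}X_{\vartheta'}=f\big(X_\vartheta,\gamma(w^\vartheta),w^\vartheta\big),\qquad u=\gamma(w)+K(x-X_0).$$
The Jacobian $\Xi\otimes I-I\otimes A$ is invertible by Assumption 2.

Let $\pi_D$ be the formal solution of (4), truncated at degree $D$. The values $X_\vartheta=\pi_D(w^\vartheta)$ satisfy the equations up to $O(\|w\|^{D+1})$. Hence $X_0=\pi_D(w)+O(\|w\|^{D+1})$. The formal steady state therefore has $\hat x=\pi_D$ and $\hat u=\gamma$ through degree $D$, and Proposition 2 applies.

**(c)** With the same $\Xi$, and with $e_1$ the first coordinate vector, set
$$u=\gamma(w)+\tilde u,\qquad \dot z_3=(\Xi\otimes I_m)z_3+(e_1\otimes I_m)\tilde u.$$
The eigenvalues of $\Xi$ are simple, and its left eigenvectors have no zero entry. The $z_3$ system is therefore controllable. It shares no eigenvalue with $A$, so some linear feedback $\tilde u$ of $(x,z_3)$ stabilizes the loop.

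In the formal steady state, $(\mathcal L-\Xi\otimes I_m)\hat z_3=(e_1\otimes I_m)(\hat u-\gamma)$. Take the coefficient of a monomial of degree at most $D$. Its eigenvalue in (7) is an eigenvalue of $\Xi$. Multiplying by the corresponding left eigenvector shows that this coefficient of $\hat u-\gamma$ is zero.

**(d)** Let $\Pi S=A\Pi+P$ and $H(s)=I-K(sI-A)^{-1}B$. The matrix $H(s)$ is finite and invertible on the imaginary axis. Set
$$u=K(x-\Pi w)+\sum_{\vartheta\in\Theta_M}K_\vartheta\big(\tfrac{d}{dt}\big)\,\gamma(w^\vartheta),$$
with stable filters $K_\vartheta$ to be chosen. The loop is stable, and its formal steady state satisfies $H(\mathcal L)\hat u=\sum_\vartheta K_\vartheta(\mathcal L)\gamma(w^\vartheta)$. By (7), order $D$ follows if
$$\sum_\vartheta K_\vartheta(\mathrm i\mu\cdot\omega)\,e^{\mathrm i\mu\cdot\vartheta}=H(\mathrm i\mu\cdot\omega)\qquad\text{for }\|\mu\|_\infty\le D. \tag{17}$$

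Split these $\mu$ into residue classes $\rho$ modulo $M$. Each class has at most $\nu'=\lceil(2D+1)/M\rceil^r$ elements. Let $H_\rho$ be the Lagrange interpolant of $(s+1)^{\nu'}H(s)$ at the distinct points $\mathrm i\mu\cdot\omega$ with $\mu$ in class $\rho$. Set $H_\rho=0$ for an empty class, and define
$$K_\vartheta(s)=\frac{1}{M^r(s+1)^{\nu'}}\sum_\rho e^{-\mathrm i\rho\cdot\vartheta}H_\rho(s).$$
Discrete Fourier inversion gives (17). The coefficients of $H_{-\rho}$ are the conjugates of those of $H_\rho$, so each filter is real. The filters are strictly proper and share one scalar denominator of degree $\nu'$. Their summed output therefore has an observer-form realization with $m\nu'$ states. ∎

In design (d), the queries separate the harmonics into $M^r$ classes. The states then need to distinguish only the harmonics within one class, and the same states serve every class. This is why the two resources multiply.

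## V. Extensions to time-varying algorithms

Theorem 3 relies on smoothness at an equilibrium. An algorithm with a clock might evade it by spreading the computation of $\pi$ over time. We now examine this possibility.

Throughout this section, Assumptions 1–2 hold, $f=Ax+Bu+Pw$, and the state $x$ is measured. We fix one disturbance trajectory $w(t)$, of any amplitude, which the algorithm knows. Costs are smooth and strongly convex, so $\gamma$ is defined globally.

**Definition 4 (*Time-varying algorithm and regular solution*).** A time-varying oracle algorithm is a system (5) in which $F_c$ and $E_c$ also depend on $t$. These maps need only be $C^1$. They and their first derivatives must be bounded and uniformly continuous on $\mathbb R_{\ge0}\times\mathcal K$ for every compact set $\mathcal K$.

A bounded, continuous closed-loop solution on $t\ge0$ is *regular* if the Jacobian in Definition 3 has a bounded inverse along it, and the linearization along it is uniformly exponentially stable. □

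A clock does help when the disturbance is periodic. As in delayed feedback control [18], the construction compares values one period apart, but it stores only one sample.

**Theorem 6 (*Exact tracking for a single frequency*).** In the setting of this section, let $r=1$. There is a time-periodic oracle algorithm with $N=2$, $k=1$ and $n_c=2n$ such that, for every smooth strongly convex cost, all solutions are regular and satisfy $g(t)\to0$. □

*Proof.* Let $T$ be the period of $w$, let $\Lambda=e^{AT}$, and let $A+BK$ be Hurwitz. For small $\varsigma>0$, choose three smooth functions:

- a clock $\tau$ with $\tau(t+T)=\tau(t)+T$, equal to $0$ on $[0,\varsigma]$ and to $t$ on $[2\varsigma,T-\varsigma]$;
- a $T$-periodic function $\chi_1\ge0$, supported in $(0,\varsigma)$ modulo $T$, with integral $1$ over a period;
- a $T$-periodic function $\chi_2$ with values in $[0,1]$, supported in $[2\varsigma,T-\varsigma]$ modulo $T$, and equal to $1$ on $[3\varsigma,T-2\varsigma]$.

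With $\bar z=(I-\Lambda)^{-1}(z_1-\Lambda z_2)$ and a gain $\kappa>0$, set
$$\begin{aligned}\dot z_1&=\dot\tau\,\big[Az_1+B\gamma(w(\tau))+Pw(\tau)\big]+\kappa\chi_1(\bar z-z_1),\\ \dot z_2&=\kappa\chi_1(\bar z-z_2),\\ u&=\gamma(w(t))+\chi_2K(x-z_1).\end{aligned}$$
Let $x^\star$ be the $T$-periodic response of the plant to $u=\gamma(w)$. Then $x=x^\star(t)$, $z_1=x^\star(\tau(t))$, $z_2=x^\star(0)$ is a solution with $g\equiv0$. Deviations from it obey a periodic linear cascade that does not depend on the cost.

Let $\mathcal P$ be the projection $(z_1,z_2)\mapsto(\bar z,\bar z)$. The monodromy matrix of the $z$ block is
$$\operatorname{diag}(\Lambda,I)\big(\mathcal P+e^{-\kappa}(I-\mathcal P)\big).$$
Since $\mathcal P(\Lambda\bar z,\bar z)=0$, its limit as $\kappa\to\infty$ has square zero. The monodromy matrix of the $x$ block tends to $e^{(A+BK)T}$ as $\varsigma\to0$. The cascade is thus exponentially stable for large $\kappa$ and small $\varsigma$. ∎

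We say that a path $v$ *does not retrace itself* if, for almost every $t\ge0$, no other time $t'\ge0$ has $v(t')=v(t)$. By (3), the path $Vw(t)$ has this property whenever $P$ is injective and at least two components of $w(0)\in\mathbb C^r$ are nonzero.

**Theorem 7 (*Impossibility for optimizers that do not retrace*).** In the setting of this section, suppose $A$ is not Hurwitz. Let $\phi_0$ be a positive definite quadratic form whose optimizer $v(t)=Vw(t)$ does not retrace itself. Suppose a time-varying oracle algorithm, with any $N,n_c,k$, has a regular solution for $\phi_0$ with $g(t)\to0$.

Then there are a smooth compactly supported $\psi$ and a constant $c_3>0$ with the following property. For all small $\epsilon$, the nearby solution with the same $x(0),z(0)$ and cost $\phi_0+\epsilon\psi$ satisfies
$$\limsup_{t\to\infty}\|g(t)\|\ge c_3|\epsilon|.\qquad\square$$

*Proof.* **Step 1: linearization.** Along a regular solution, $x$, $z$ and $\xi$ have bounded derivatives. The query paths $q_j$ are therefore Lipschitz. The variation $\delta=(\delta x,\delta z)$ caused by $\psi$ satisfies $\delta(0)=0$ and
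$$\begin{aligned}\dot\delta&=\mathcal A(t)\delta+\sum_j\mathcal B_j(t)\,j^k\psi(q_j(t)),\\ \delta u&=\mathcal C(t)\delta+\sum_j\mathcal D_j(t)\,j^k\psi(q_j(t)).\end{aligned} \tag{18}$$
The coefficients are bounded, uniformly continuous and independent of $\psi$. The first block row of (18) reads $\frac d{dt}\delta x=A\,\delta x+B\,\delta u$.

By Definition 4, the implicit function theorem eliminates $\xi$ uniformly in $t$. The deviation $e$ of the perturbed state then obeys the linearized equation with a remainder $o(\|e\|+|\epsilon|)$, uniformly in $t$. Variation of constants and exponential stability give first $e=O(\epsilon)$ and then $e=\epsilon\delta+o(\epsilon)$, uniformly on $t\ge0$. Hence $g$ changes by $\epsilon\,\delta g+o(\epsilon)$, where
$$\delta g=R\,\delta u+J^{\mathsf T}\nabla\psi(u,h(u,w)).$$
It suffices to find $\psi$ for which $\delta g$ does not tend to zero. Suppose there is none.

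**Step 2: passage to a limit system.** Choose $t_i\to\infty$ with $w(t_i)\to w(0)$. By the Arzelà–Ascoli theorem, we may assume that the coefficients and query paths in (18), shifted by $t_i$, converge locally uniformly on $\mathbb R$. We keep the same notation for the limits. The limit system is exponentially stable, has Lipschitz query paths, and has the same first block row.

For each $\psi$, dominated convergence in the variation-of-constants formula shows that the shifted variations converge to a bounded solution $\delta^\psi$ of the limit system. Since $g\to0$ and $\delta g\to0$, this solution satisfies
$$\delta u(t)=-R^{-1}J^{\mathsf T}\nabla\psi(v(t))\quad\text{for all }t. \tag{19}$$
Take $a,\eta,\beta$ as in (8). Boundedness of $\delta x^\psi$ and the first block row give
$$\eta^{\mathsf T}\delta x^\psi(0)=\int_0^\infty e^{-at}\beta^{\mathsf T}\nabla\psi(v(t))\,dt. \tag{20}$$

**Step 3: finite memory.** Let $\mathcal N_T$ be the space of initial states whose unforced response has $\delta u=0$ on $[0,T]$. These finite-dimensional spaces decrease with $T$, so they are constant from some $T$ onward. Fix such a $T$.

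An unforced response from $\mathcal N_T$ has $\delta u=0$ for all $t\ge0$, and thus $\eta^{\mathsf T}\delta x(t)=e^{at}\eta^{\mathsf T}\delta x(0)$. It also decays. Hence $\eta^{\mathsf T}\delta x(0)=0$ on $\mathcal N_T$.

The set $\mathcal Q=v([0,T])\cup\bigcup_jq_j([0,T])$ is compact and has finite length, meaning finite one-dimensional Hausdorff measure. If the support of $\psi$ avoids $\mathcal Q$, then $\delta^\psi$ is unforced on $[0,T]$, and (19) gives $\delta^\psi(0)\in\mathcal N_T$. By (20),
$$\int_0^\infty e^{-at}\beta^{\mathsf T}\nabla\psi(v(t))\,dt=0\quad\text{whenever }\operatorname{supp}\psi\cap\mathcal Q=\emptyset. \tag{21}$$

**Step 4: an arc that was not queried.** The path $v$ is quasi-periodic and nonconstant, so $\int_0^\infty\|\dot v\|\,dt=\infty$. Since it does not retrace itself, the area formula shows that its image has infinite length. Thus $v$ avoids $\mathcal Q$ during some open interval.

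The times at which $\dot v$ and $\beta$ are linearly dependent over $\mathbb C$ are isolated. Otherwise, by analyticity, $v$ would remain in a bounded line segment, which has finite length. We can therefore choose an open interval $I\subset(0,\infty)$ on which $\dot v$ and $\beta$ are independent and $\Gamma=v(I)$ is an embedded arc disjoint from $\mathcal Q$.

Fix $t_0\in I$. On a neighborhood $O$ of $v(t_0)$ that avoids $\mathcal Q$, the arc is the zero set of a submersion $\rho:O\to\mathbb R^{m+n-1}$. After reordering its components, $\beta^{\mathsf T}\nabla\rho_1(v(t_0))\ne0$.

Let $\varphi$ be smooth, compactly supported, and equal to the first coordinate near $0$. Let $\varrho\ge0$ be smooth with compact support in $O$. Apply (21) to
$$\psi_\sigma=\sigma\,\varrho\,\varphi(\rho/\sigma).$$
As $\sigma\to0$, the gradients remain bounded. They converge pointwise to $\varrho\nabla\rho_1$ on $\Gamma$, and to zero elsewhere. The times outside $I$ at which $v$ meets $\Gamma$ form a null set. Dominated convergence gives
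$$\int_Ie^{-at}\varrho(v(t))\,\beta^{\mathsf T}\nabla\rho_1(v(t))\,dt=0.$$
This is false when $\varrho(v(t_0))>0$ and $\varrho$ is supported sufficiently close to $v(t_0)$. ∎

In words, finite memory forces the unstable part of $\pi$ to be determined, to first order, by the cost along curves traced during a finite time. Those curves have finite length. They can cover a periodic optimizer, but not a quasi-periodic one that never retraces its path.

## VI. Conclusions

We have shown that the offline solution of the regulator equation in [1] is essential for unstable plants. Under Assumptions 1–2, a smooth time-invariant algorithm that only queries the cost can be exact for all admissible costs precisely when the plant is stable. Otherwise its order of accuracy is $O((Nn_c)^{1/r})$. Above a fixed number of states, this is sharp for linear plants, and for nonlinear plants when one resource is bounded. For linear plants and a known disturbance, a clock restores exactness for a single frequency. It cannot do so along regular solutions near a quadratic cost whose optimizer does not retrace its path.

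The tradeoff concerns the exponent of the error at small amplitude. We have not determined the best error at a fixed amplitude, or the sharp order for nonlinear plants when both $N$ and $n_c$ are large. Nonsmooth and hybrid algorithms are also outside our results.

## Appendix: Complementary proofs

### A. Proof of Proposition 2

By (7), $\mathcal L-\mathcal A_0$ is invertible in each degree, which determines $\hat\zeta$ recursively. Let $\zeta_D$ be its truncation at degree $D$, and let $e=\zeta-\zeta_D(w)$. Then
$$\dot e=\mathcal A_0e+O\big((\|e\|+\|w\|)\|e\|\big)+O(\|w\|^{D+1}).$$
Since $\|w(t)\|$ is constant, a quadratic Lyapunov function gives $\limsup\|e(t)\|=O(\|w(0)\|^{D+1})$ for small initial conditions.

Near the origin, $\|g\|$ is comparable to $\|u-\gamma(w)\|$ because $R\succ0$. Moreover, $w(0)$ is a limit point of $w(t)$. Order $D$ is therefore equivalent to $U(\zeta_D(w),w)-\gamma(w)=O(\|w\|^{D+1})$, which is the stated condition. ∎

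### B. Proof of Corollary 4

The set $\mathcal U$ is open in a separable Fréchet space, and all its members give admissible costs. Consider the pairs formed by some $\psi\in\mathcal U$ and an equilibrium at which the algorithm is stabilizing for $\phi_0+\psi$. Such an equilibrium is a nondegenerate solution of the equilibrium equations. Each pair thus has a product neighborhood in which the equilibrium is unique, nondegenerate, exponentially stable and continuous in $\psi$. Countably many of these neighborhoods cover all pairs.

In each neighborhood, consider the $\psi$ whose equilibrium has $x=0$, $u=0$ and order $D$. This set is relatively closed by Proposition 2. It has empty interior by Theorem 3, applied at each of its points. Baire's theorem completes the proof. ∎

### C. Proof of Theorem 1

Item 1 is Theorem 5(a).

Let $A$ not be Hurwitz. By Corollary 4, an algorithm can have order $D$ for all admissible costs only if (9) fails. We have
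$$\binom{\lfloor D/2\rfloor+r}{r}\ge\frac{(D+1)^r}{2^r\,r!}.$$
This gives the upper bound on $D^\star$. It also excludes exact tracking, which would give every order.

For the lower bounds on $D^\star$, set $M=\lfloor N^{1/r}\rfloor$ and $M'=\lfloor((n_c-n-p)/m)^{1/r}\rfloor$. In the stated range, both are positive integers, and
$$M\ge\tfrac12N^{1/r},\qquad M'\ge\tfrac12\Big(\frac{n_c}{n+p+m}\Big)^{1/r}.$$
Designs (b) and (c) achieve every $D$ with $2D+1\le\max\{M,M'\}$, so $D^\star+1\ge\frac12\max\{M,M'\}$. For linear $f$, design (d) achieves every $D$ with $2D+1\le MM'$, so $D^\star+1\ge\frac12MM'$. ∎

## References

[1] G. Bianchin and B. Van Scoy, "Feedback optimization of dynamical systems in time-varying environments: An internal model principle approach," arXiv:2508.03503, 2025.

[2] M. Colombino, E. Dall'Anese, and A. Bernstein, "Online optimization as a feedback controller: Stability and tracking," *IEEE Trans. Control Netw. Syst.*, vol. 7, 2020.

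[3] A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler, "Optimization algorithms as robust feedback controllers," *Annu. Rev. Control*, vol. 57, 2024.

[4] L. S. P. Lawrence, J. W. Simpson-Porco, and E. Mallada, "Linear-convex optimal steady-state control," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] W. He, L. Wang, J. Fang, Z.-G. Wu, and H. Su, "Optimal steady-state regulation of nonlinear systems: A feedback optimization approach," arXiv:2610.34360, 2026.

[6] A. Isidori and C. I. Byrnes, "Output regulation of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[7] C. O. Aguilar and A. J. Krener, "Model predictive regulation," arXiv:1310.7135, 2013.

[8] J. Köhler, M. A. Müller, and F. Allgöwer, "Constrained nonlinear output regulation using model predictive control," *IEEE Trans. Autom. Control*, vol. 67, 2022. Extended version: arXiv:2005.12413.

[9] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

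[10] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Autom. Control*, vol. 68, 2023. arXiv:2010.08794.

[11] V. Natarajan and G. Weiss, "Minimal order controllers for output regulation of nonlinear systems," arXiv:1901.01389, 2019.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. Conf. Learning Theory*, 2022.

[13] J. Huang and W. J. Rugh, "An approximation method for the nonlinear servomechanism problem," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[14] J. Huang, *Nonlinear Output Regulation: Theory and Applications*. SIAM, 2004.

[15] A. Iarrobino and V. Kanev, *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer, 1999.

[16] M. Krack and J. Gross, *Harmonic Balance for Nonlinear Vibration Problems*. Springer, 2019.

[17] P. P. Vaidyanathan, *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

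[18] K. Pyragas, "Continuous control of chaos by self-controlling feedback," *Phys. Lett. A*, vol. 170, 1992.
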